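\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\C{\mathbb C}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\T{\mathbb T}
\newcommand\PP{\mathbb P}
\newcommand\Pk{\mathcal P_k}
\newcommand\bq{\mathbf q}
\newcommand\bJ{\mathbf J}
\newcommand\tG{\widetilde G}

\title[Optimal bounds for blind phaseless periodic STFT]{Optimal bounds for blind phaseless periodic short-time Fourier transform, in any dimension and with multi-mode windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We determine how many samples of the phaseless periodic short-time Fourier transform (STFT) are needed to recover a generic $d$-dimensional signal of side $N$, when the window has side $W$ and is an incoherent mixture of $k<W^d$ modes. For a known window the number is exactly $2N^d$. In the blind case it is exactly $2N^d+2kW^d-k^2-2\alpha^d+1$, where $\alpha$ is the spacing of the window positions. Both results hold when $W\ge7$, neighboring windows overlap by more than one half, and $N$ exceeds an explicit bound. Bendory, Cheng and Edidin treated the case $d=k=1$, with upper bounds of about $4N$ and $4N+2W$.
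\end{abstract}
\maketitle

\section{Introduction}

Let $x$ be a complex signal on $\Z_N^d$ and let $w$ be a window on $S=\{0,\dots,W-1\}^d$. The periodic short-time Fourier transform (STFT) of step $L$ is
\begin{equation}\label{eq.stft}
Y_{m,r}(x,w)=\sum_{s\in S}x[r+s]\,w[s]\,\zeta^{m\cdot s},\qquad \zeta=e^{2\pi\iota/N}.
\end{equation}
The frequency $m$ ranges over $\Z_N^d$ and the position $r$ over $L\Z_N^d=\alpha\Z_N^d$, where $\alpha=\gcd(L,N)$. For $d=1$ this is the transform of \cite{BCE}, up to a reflection of the indices and a unimodular factor. If the window consists of $k$ mutually incoherent modes $w_1,\dots,w_k$, their intensities add, and the phaseless measurements are
\begin{equation}\label{eq.int}
I_{m,r}(x,P)=\sum_{a=1}^k|Y_{m,r}(x,w_a)|^2=\sum_{s,t\in S}P[s,t]\,x[r+s]\,\overline{x[r+t]}\,\zeta^{m\cdot(s-t)}.
\end{equation}
The modes enter only through $P=\sum_aw_aw_a^*$, which we call the window from now on. It ranges over the set $\Pk$ of positive semidefinite $S\times S$ matrices of rank at most $k$, which has real dimension $2kW^d-k^2$.

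We ask for the least number of the measurements \eqref{eq.int} that determine a generic signal. There are two cases: 1) $P$ is known, and 2) the blind case, in which $P$ must be recovered together with $x$. For $d=k=1$, Bendory, Cheng and Edidin \cite{BCE} gave upper bounds below $4N$ and $4N+2W$, each within a factor of two of the number of unknowns. We find the exact number, in every dimension and for multi-mode windows. In both cases it exceeds by one the number of real unknowns that remain after the trivial ambiguities are removed.

The results are stated in Section~\ref{sec.main} and proved in Section~\ref{sec.proofs}. Three technical propositions are deferred to the appendices. We address uniqueness only, and make no claim about algorithms or stability.

\medskip\noindent\textbf{Motivation.}
The blind problem models ptychography, where a specimen is scanned by a beam whose profile is not known in advance. Specimens are images rather than sequences, and beams are only partially coherent. Thibault and Menzel \cite{TM} showed by experiment and simulation that a specimen and several modes of the beam can be reconstructed together, and \eqref{eq.int} with $d=2$ is now a common model. Ambiguities of mixed-state models are examined in \cite{Li}. It is natural to ask how much data an additional unknown mode costs. We show that the $k$th mode costs exactly $2W^d-2k+1$ samples for $k\ge2$, whatever the size of the specimen.

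\medskip\noindent\textbf{The phase retrieval problem.}
A generic frame of $2n$ vectors determines a generic vector of $\C^n$ from intensities \cite{BalanCE}, and Xu \cite{Xu} recently proved that no frame of $2n-1$ vectors does. More generally, one measurement beyond the dimension identifies a point of a variety when the measurements are generic \cite{KE,GGU}. These results do not apply to the STFT, which offers a finite list of highly structured measurements.

For the non-periodic STFT, recovery with a known window is studied in \cite{NQL,JEH}, and blind recovery from about $10(N+W)$ samples in \cite{BEE}. In two dimensions, Fannjiang and Chen \cite{FC} prove blind uniqueness for one mode from complete diffraction patterns, under prior constraints on the window and the object. Fannjiang \cite{F} describes the ambiguities of a lattice scan. The closest work to ours is \cite{BCE}. We know of no published sharp count for the blind problem.

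\section{Main results}\label{sec.main}

Throughout the paper we assume
\begin{equation}\label{eq.H}
W>2\alpha,\qquad W\ge7,\qquad N\ge2W^d,\qquad 1\le k\le W^d .
\end{equation}

\begin{theorem}[Known window]\label{thm.known}
There is a set of $2N^d$ measurements \eqref{eq.int} which, for a generic known window $P\in\Pk$, determine a generic signal up to a global phase. No smaller set does so.
\end{theorem}

\begin{remark}
A statement holds for a generic pair $(x,P)$ if it holds outside the zero set of a non-zero polynomial in the real and imaginary parts of $x,w_1,\dots,w_k$. Only the true pair is assumed generic. Competing signals, and in the blind case competing windows in $\Pk$, are arbitrary. The sets of measurements depend only on $N,W,\alpha,d,k$.
\end{remark}

In the blind case the data are invariant under a group $G$ of real dimension $2\alpha^d$, described in Section~\ref{sec.group}. For $d=k=1$ its orbits are the trivial ambiguities of \cite{BCE}. The number of unknowns modulo $G$ is
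\[
D=2N^d+2kW^d-k^2-2\alpha^d .
\]

\begin{theorem}[Unknown window]\label{thm.blind}
Suppose that $N\ge(5k+2)W$, or that $k=1$ and $N\ge2W+3\alpha+5$.
\begin{enumerate}
\item There is a set of $D+1$ measurements \eqref{eq.int} which determine a generic pair $(x,P)$ up to the action of $G$.
\item If $k<W^d$, then for every set of at most $D$ measurements a generic pair is not determined up to the action of $G$.
\end{enumerate}
\end{theorem}

For $d=k=1$ the two counts are $2N$ and $2(N+W-\alpha)$. They are strictly smaller than the respective bounds of \cite{BCE},
\[
2(2W-1)+\Big\lceil\tfrac{(4\alpha-1)(N-W-\alpha)}{\alpha}\Big\rceil
\quad\text{and}\quad
3(2W-1)+\Big\lceil\tfrac{(4\alpha-1)(N-W-2\alpha)}{\alpha}\Big\rceil .
\]
Those bounds are stated without our hypotheses on overlap and length, although their proofs use $2W-1$ distinct frequencies and so need $N\ge2W-1$. We do not improve them outside our range.

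As a two-dimensional example, take $N=2048$, $W=32$, $\alpha=8$ and $k=4$. The complete diffraction patterns amount to $(N/\alpha)^2(2W-1)^2\approx2.6\cdot10^8$ real numbers. Exactly $8{,}396{,}657$ samples are necessary and sufficient, of which $8{,}049$ are the price of not knowing the window.

As in \cite{NQL,BCE}, the proofs pass through the signal block by block. However, we give each block only as many measurements as it has real unknowns, so that finite ambiguities accumulate. A single extra measurement is taken at the last block. We show that it propagates backwards and supplies an additional equation for every block. In the blind case these equations force any second solution to be an affine function of the first along each coordinate axis, and this identifies the window. The propagation uses the critical points of weighted sums of measurements, an idea we borrow from the equilibrium stresses of rigidity theory \cite{Con,GHT}. The lower bound adapts the degree argument of \cite{Xu}.

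\section{Proofs}\label{sec.proofs}

\subsection{Preliminaries}

\subsubsection{Terminology from algebraic geometry}
We use the following facts about semialgebraic sets \cite{BCR}. A set with empty interior lies in a hypersurface. Closure does not increase dimension. If all non-empty fibers of a map have dimension at least $a$, then the map lowers dimension by at least $a$. Finally, if a non-empty set is assigned semialgebraically to each point of an open set, then on a smaller open set one can select an element analytically.

Hermitian forms on $\C^{n+1}$ become bilinear when $y$ and $\bar y$ are treated as independent. A tuple of such forms thus defines a rational map $\psi$ on $\PP^n\times\PP^n$, which is a linear projection of the Segre variety. The common zeros of the forms are its \emph{base points}. If the image has dimension $2n$, then \cite[Section 4.4]{Ful}
\begin{equation}\label{eq.deg}
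\deg\psi\cdot\deg(\operatorname{im}\psi)\le\tbinom{2n}{n},\quad\text{with equality if and only if there are no base points.}
\end{equation}

\subsubsection{Quadratic systems}
Let $\T$ be the unit circle. Let $Z$ be $\C^n$ or $\C^n\times\T$, with points $z=y$ or $z=(y,\tau)$, and put $\nu=\dim_\R Z$. A \emph{quadratic system} on $Z$ is a finite tuple $f$ of functions
\[
f_i=H_i(y+u_0+\tau u_1).
\]
Here the $H_i$ are positive semidefinite Hermitian forms on a space containing $\C^n$, the vectors $u_0,u_1$ are fixed, and $u_1=0$ if $Z=\C^n$.

For a real weight vector $\omega$, let $A(\omega)$ be the matrix of the part of $\omega\cdot f$ that is quadratic in $y$, and let $\Delta=\det A$. If $\Delta(\omega)\ne0$, then for each $\tau$ the function $\omega\cdot f$ has exactly one critical point in $y$. Its value there is
\[
c(\omega)+2\operatorname{Re}(\tau b(\omega)),
\]
where $\Delta c$ and $\Delta b$ are polynomials, and $b=0$ if $Z=\C^n$. Suppose that $\omega\ge0$ and that the functions of positive weight have a differential of rank $\nu$ somewhere. Then $A(\omega)$ is positive definite, because translation by a null vector would preserve all these functions. In that case the critical value is the minimum over $y$.

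We call $f$ \emph{nondegenerate} at $z_0$ if $df(z_0)$ has rank $\nu$ and some $\omega_0\cdot f$ has a critical point with invertible Hessian at $z_0$. We call a system on $\C^n\times\T$ \emph{irrational} if $|\Delta b|^2$ is not the square of a polynomial. Both properties persist when functions are added to the system.

\begin{lemma}\label{lem.dual}
Let $f,f'$ be quadratic systems on $Z$, with $f$ nondegenerate at $z_0$. Let $\sigma$ be an analytic map from a neighborhood of $z_0$ to $Z$ such that $f'\circ\sigma=f$.
\begin{enumerate}
\item If $f'=f$, then $\sigma(z_0)=z_0$.
\item If $Z=\C^n$, or if $f$ is irrational, then $c'=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $df$ has rank $\nu$, the map $\sigma$ is a local diffeomorphism and $df'$ has rank $\nu$. Hence neither $\Delta$ nor $\Delta'$ vanishes identically. For $\omega$ near $\omega_0$, the function $\omega\cdot f$ has a nondegenerate critical point $z(\omega)$, depending continuously on $\omega$, with $z(\omega_0)=z_0$. Then $\sigma(z(\omega))$ is a critical point of $\omega\cdot f'$ with the same value. Take $\omega$ with $\Delta\Delta'\ne0$.

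On $\C^n$ the critical point is unique. On $\C^n\times\T$ we have $b(\omega)\ne0$, since otherwise the critical points form a circle. So there are two critical points, with the distinct values $c\pm2|b|$. In either case $f'=f$ implies $\sigma(z(\omega))=z(\omega)$, and (1) follows by continuity.

On $\C^n$ we also get $c=c'$ on an open set, hence identically. On $\C^n\times\T$ we get $(c-c'\pm2|b|)^2=4|b'|^2$ on an open set. If $c\ne c'$, this expresses $|b|$ as a rational function. Then the polynomial $|\Delta b|^2$ is a square, which is excluded.
\end{proof}

\subsubsection{Notation for the STFT measurements}\label{sec.stages}
Let $Q=\{0,\dots,N-1\}^d$, and let $e_1,\dots,e_d$ be the unit vectors. Given $\tau\in\T^d$, extend $x\in\C^Q$ to $\Z^d$ by $x[p+Ne_l]=\tau_lx[p]$. Then \eqref{eq.int} is defined for triples $(x,P,\tau)$. In the \emph{periodic model} we fix $\tau=(1,\dots,1)$. In the \emph{twisted model}, which serves the blind case, $\tau$ is unknown.

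Choose multiples $0=\rho_0<\dots<\rho_J$ of $\alpha$ as follows. The number $\rho_{J-1}$ is the largest multiple with $\rho+W<N$, and $\rho_J$ is the smallest with $\rho+W>N$. All steps before the last equal $\alpha$, except that steps $2$ and $3$ are also allowed when $d=\alpha=1$. Then $J\ge2$. Put
\[
B_0=[0,W),\qquad B_j=[\rho_{j-1}+W,\rho_j+W)\cap[0,N)\quad(j\ge1).
\]
The last step is $\alpha$ if $\alpha\nmid W$. It is $2\alpha$ if $\alpha\mid W$, and in that case $W-2\alpha\ge2$ by \eqref{eq.H}. So for $j\ge1$ we have $1\le|B_j|<W/2$, and $[\rho_j,\rho_j+W)$ contains at least two points to the left of $B_j$. Moreover $2|B_J|+1<W$.

A \emph{stage} is an index $j\in\{0,\dots,J\}^d$, and stages are partially ordered coordinatewise. Stage $j$ has the position $r_j=(\rho_{j_l})_l$, the \emph{footprint} $F_j=r_j+S$, and the \emph{block} $B_j=\prod_lB_{j_l}$, with $n_j$ pixels and lowest corner $o_j$. The blocks partition $Q$. Modulo $N$, the footprint $F_j$ meets only blocks $B_i$ with $i\le j$.

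In the twisted model the $d$ stages $Je_l$ are called \emph{closing}. The periodic model has no closing stages. The variable $z_j$ of a stage is $x|_{B_j}$, together with $\tau_l$ if $j=Je_l$ is closing. For $j\ne0$ let $\nu_j\in\{2n_j,2n_j+1\}$ be its real dimension, and let $\nu_0=2W^d-1$.

For each stage, list the sides of $B_j$ as $b_1,\dots,b_d$, with a shortest side last and the others in their natural order. In these coordinates put
\[
v_j=(1,b_1,b_1b_2,\dots,b_1\cdots b_{d-1}),\qquad\varphi_j(p)=v_j\cdot(p-o_j).
\]
Then $\varphi_j$ maps $B_j$ bijectively onto $\{0,\dots,n_j-1\}$. The \emph{column} of stage $j$ is obtained by extending $B_j$ across $F_j$ in the last listed direction. It is mapped bijectively onto an interval of $n_jW/b_d\le W^d$ integers. If $j\ne0$, the inequalities above show that this interval has more than $\nu_j$ elements.

The measurements of stage $j$ are
\[
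f_j=(f_{j,i})_{0\le i<\nu_j},\qquad f_{j,i}=I_{m_j+iv_j,\,r_j},
\]
with offsets $m_j\in\Z_N^d$ to be chosen. They involve only $P$ and the variables of stages $\le j$. A triple is \emph{regular} if $f_0$ has rank $\nu_0$ as a function of $x|_S$ and all the square matrices $\partial f_j/\partial z_j$, $j\ne0$, are invertible.

\subsubsection{Check functions}
Write the stages in a list that refines the partial order and along which $\max_lj_l$ does not decrease. Among the stages with $\max_lj_l=J$, put $Je_1,\dots,Je_d$ first. The list ends with $\bJ=(J,\dots,J)$. For a stage $i\ne0$ and a function $h$, define
\[
E_ih=\min_{x|_{B_i}}\Big(h+\sum_af_{i,a}\Big),\qquad\text{averaged over $\tau_l\in\T$ if $i=Je_l$ is closing.}
\]
We attach a \emph{check function} $h_j$ to each stage, going backwards through the list.
\begin{enumerate}
\item[(C1)] $h_\bJ=I_{m_\bJ+\nu_\bJ v_\bJ,\,r_\bJ}$. This is the extra measurement.
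\item[(C2)] If $j=0$, or if $j$ is closing and $d\ge2$, then $h_j=E_{j+e_l}0$ for some $l$ with $j_l=0$.
\item[(C3)] In the twisted model with $d\ge2$, the stage $j=(J-1,\dots,J-1)$ has $h_j=E_{i_1}\cdots E_{i_t}0$. Here $i_1,\dots,i_t$ are the stages with first coordinate $J$ and all others below $J$, in the order of the list.
\item[(C4)] In all other cases $h_j=E_ih_i$, where $i$ follows $j$ in the list.
\end{enumerate}
Each $h_j$ is a positive semidefinite Hermitian form in $x$. It involves only stage $j$ and earlier stages of the list.

Whenever $E_i$ is applied to a function $h$ in these rules, the tuple $(f_i,h_i,h)$ involves no stage later than $i$, and it is a quadratic system in $z_i$. The latter is clear if $i$ is not closing. If $i=Je_l$ is closing, the functions are Hermitian forms, with coefficients independent of $\tau$, in values $x[p]$ with $\rho_J\le p_l<\rho_J+W$ and all other coordinates in $[0,N)$. The variable $\tau_l$ multiplies those with $p_l\ge N$.

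The next proposition is proved in Appendix~\ref{app.generic}.

\begin{proposition}\label{prop.generic}
In either model, the offsets $m_j$ can be chosen so that a generic triple is regular and has the following properties.
\begin{enumerate}
\item For $j\ne0$, the system $(f_j,h_j)$ is nondegenerate at $z_j$.
\item If $j\ne0$ is not closing, the functions $1,f_{j,0},\dots,f_{j,\nu_j-1}$ of $z_j$, once homogenized, have no base points.
\item If $j$ is closing, the system $f_j$ is irrational.
\item Given $P$, the values of $f_0$ and $h_0$ determine $x|_S$ up to a global phase.
\end{enumerate}
\end{proposition}

Of all the check functions only $h_\bJ$ is measured. The following lemma shows that the others come for free. A prime on a function means that it is evaluated at $(x',P',\tau')$.

\begin{lemma}\label{lem.prop}
Let $\mathcal J$ be a final segment of the list with $0\notin\mathcal J$. Fix $P$, $P'$, and $z_j,z_j'$ for $j\notin\mathcal J$. Let $(z'_j)_{j\in\mathcal J}$ be an analytic function of $(z_j)_{j\in\mathcal J}$ on a small product neighborhood. Suppose that the unprimed triples satisfy Proposition~\ref{prop.generic}, that the primed triples are regular, that $f'_j=f_j$ for $j\in\mathcal J$, and that $h'_\bJ=h_\bJ$. Then:
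\begin{enumerate}
\item $z'_j$ depends only on the $z_i$ with $i\le j$;
\item $h'_j=h_j$ for $j\in\mathcal J$, and also for $j=0$ if $\mathcal J$ contains all other stages.
\end{enumerate}
\end{lemma}

\begin{proof}
By regularity, $z'_j$ is locally determined by the values of $f_j$ and by the $z'_i$ with $i<j$. This gives (1) by induction.

For (2), suppose that $i\in\mathcal J$, that $h_i'=h_i$, and that $E_i$ is applied to a function $h$ with $h'=h$. Vary $z_i$ alone. By (1), the only primed variable that moves and occurs in $(f'_i,h'_i,h')$ is $z'_i$. Lemma~\ref{lem.dual}(2), applied to the system $(f_i,h_i,h)$, gives $c'=c$. With weight $1$ on $f_i$ and $h$, and weight $0$ on the remaining function, this reads $(E_ih)'=E_ih$. Now use induction backwards through the list.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.known}}
By \cite[Theorem 1.2 and Remark 1.4]{Xu}, if $n\ge2$ then $2n-1$ positive semidefinite Hermitian forms on $\C^n$ never determine almost every vector up to a phase. This is the lower bound. The upper bound is the periodic case of the next proposition, since in that model $\sum_j\nu_j=2N^d-1$.

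\begin{proposition}\label{prop.known}
In either model, let $(x,P,\tau)$ be generic. If $(x',P,\tau')$ gives the same values of all $f_j$ and of $h_\bJ$, then $x'=e^{\iota\theta}x$ and $\tau'=\tau$.
\end{proposition}

Suppose not. The set of triples where the conclusion fails is semialgebraic, so it has an interior point. Hence, for a suitable $P$, there is an analytic map $\sigma:(x,\tau)\mapsto(x',\tau')$ on an open set $U$ that selects an inequivalent solution. We may assume that Proposition~\ref{prop.generic} holds on $U$.

The map $(f_j)_j$ is a submersion on $U$, and its target has dimension one less than its source. The non-regular pairs $(x,\tau)$ form a nowhere dense semialgebraic set that is invariant under a global phase. Their image therefore has empty interior. After shrinking $U$, all points of $\sigma(U)$ are regular. We reach a contradiction in two steps.

\subsubsection{Step 1. Determining the first block}
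Fix $x|_S$ and vary the other variables. Since $f_0'=f_0$ is constant and $f'_0$ has rank $2W^d-1$, the vector $x'|_S$ changes only by a phase. We rotate $x'$ so that $x'|_S$ is constant. Lemma~\ref{lem.prop} gives $h'_j=h_j$ for all $j$. By Proposition~\ref{prop.generic}(4), one more constant rotation gives $x'|_S=x|_S$.

\subsubsection{Step 2. Determining the remaining blocks}
Suppose that $z'_i=z_i$ for all $i$ before $j$ in the list. Then $(f'_j,h'_j)$ and $(f_j,h_j)$ are the same quadratic system, evaluated at $z'_j$ and at $z_j$. Lemma~\ref{lem.dual}(1) gives $z'_j=z_j$. By induction $(x',\tau')=(x,\tau)$, which contradicts the choice of $\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm.blind}}

\subsubsection{The group of ambiguities}\label{sec.group}
Let $\tG$ be the group of functions $g:\Z^d\to\C^*$ such that $g[p+\alpha e_l]=\chi_lg[p]$ for some $\chi_1,\dots,\chi_d\in\T$. It has dimension $2\alpha^d+d$, and it acts on triples by
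\[
x[p]\mapsto g[p]x[p],\qquad P[s,t]\mapsto\frac{P[s,t]}{g[s]\overline{g[t]}},\qquad\tau_l\mapsto\chi_l^{N/\alpha}\tau_l .
\]
For $r\in\alpha\Z^d$, the ratio $g[r+s]/g[s]$ is unimodular and independent of $s$. Thus $Y_{m,r}(gx,w/g)$ is this ratio times $Y_{m,r}(x,w)$, and all measurements are invariant. The group $G$ consists of the $N$-periodic elements of $\tG$. It is isomorphic to $(\C^*)^{\alpha^d}\times\Z_{N/\alpha}^d$; compare \cite{BCE,F}.

\subsubsection{Strategy of the proof}
It suffices to prove part (1) in the twisted model, with $\tG$ in place of $G$. Indeed, two periodic pairs related by $\tG$ are related by $G$. Moreover, the elements $g[p]=e^{\iota\theta\cdot p}$ would spread an open set of periodic counterexamples to an open set of twisted ones.

We add measurements in a corner of the signal, called the core, which determine the window locally. A competing window then stays constant while the signal varies outside the core. This lets us apply Lemma~\ref{lem.prop} and identify the window. Proposition~\ref{prop.known} then determines the signal. Part (2) is proved in Section~\ref{sec.lower}.

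\subsubsection{Choosing the $D+1$ measurements}
Let $\beta$ be the least multiple of $\alpha$ with $\beta\ge W+2\alpha$, so that $\beta<5W/2$. Put $\rho_*=\alpha$ if $k=1$, and $\rho_*=(2k-1)\beta+2\alpha$ otherwise. We use steps $\alpha$ up to $\rho_*$. The \emph{core} consists of the stages with positions in $[0,\rho_*]^d$. It is an initial segment of the list, and its pixels form the cube $K=[0,\rho_*+W)^d$.

Beyond $\rho_*$ we continue with steps $\alpha$ to the first position $\rho\ge\rho_*+W$, and we put $\rho^*=\rho+\alpha$. If $d=\alpha=1$, we instead use steps $2$ to the first such $\rho$, followed by the positions $\rho+2$ and $\rho^*=\rho+5$. All later steps are as in Section~\ref{sec.stages}.

This is possible because $\rho^*+W<N$. For $k=1$ we have $\rho^*+W\le2W+3\alpha+4$. For $k\ge2$ we have $\rho\le2k\beta<5kW$, and if $d=\alpha=1$ we have $\rho^*\le2k(W+2)+6$.

The following proposition is proved in Appendix~\ref{app.local}.

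\begin{proposition}\label{prop.local}
At a generic $(x|_K,P)$, the common kernel of the differentials of all measurements at the core positions is the tangent space of the $\tG$-orbit.
\end{proposition}

These differentials therefore span a space of dimension
\[
D_K=2|K|+2kW^d-k^2-2\alpha^d-d .
\]
The measurements $f_{j,i}$ of the core stages have independent differentials, by regularity. Extend them to a tuple $\Phi_K$ of $D_K$ measurements at core positions whose differentials are generically independent. Let $\Phi_0$ consist of $\Phi_K$ and the $f_j$ of all other stages. It has
\[
D_K+2(N^d-|K|)+d=D
\]
entries, and it is generically a submersion because its Jacobian is block triangular. Our $D+1$ measurements are $\Phi_0$ and $h_\bJ$.

\subsubsection{Fixing the competing window}
Suppose that these measurements do not determine a generic triple up to $\tG$. As before, there is an analytic map $\sigma:(x,P,\tau)\mapsto(x',P',\tau')$, on an open set $U$ of generic triples, that selects an inequivalent solution. In particular $P$ has no zero entries on $U$.

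Let $\mathcal X$ be the set of triples for which $x$ has a zero entry, or $\operatorname{rank}P<k$, or $d\Phi_K$ has rank below $D_K$, or regularity fails. It is semialgebraic, nowhere dense and $\tG$-invariant. The triples in which $x$ has at most one zero entry are dense in $\mathcal X$, and $\tG$ acts freely on them. Hence $\dim\Phi_0(\mathcal X)<D$. Since $\Phi_0$ is open on $U$, we may shrink $U$ so that $\sigma(U)$ avoids $\mathcal X$.

Now fix $(x|_K,P)$ and vary the other variables. Then $(x'|_K,P')$ moves in a fiber of $\Phi_K$. Locally this fiber is a manifold of dimension $2\alpha^d+d$, so it coincides with a $\tG$-orbit. After composing $\sigma$ with an analytic family of elements of $\tG$, we may assume that $(x'|_K,P')$ is constant. Lemma~\ref{lem.prop} now applies to the stages outside the core.

\subsubsection{Recovery of the window}\label{sec.window}
Fix a direction $l$. Consider the \emph{chain} of stages with positions $\rho'e_l$, where $\rho_*<\rho'\le\rho^*$, and vary only the entries of $x$ in their blocks. No stage of the chain is closing. Each has at least two pixels in its block, which is the reason for the longer steps when $d=\alpha=1$. The footprint of each stage contains the block of its predecessor in the chain.

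Let $j$ belong to the chain and put $n=n_j$. The map $\varphi_j$ labels $F_j$ bijectively by $-\lambda,\dots,n-1$, where $\lambda=W^d-n\ge2$. With these labels and $q_i=\zeta^i$,
\begin{equation}\label{eq.flat}
f_{j,i}=\sum_{s,t}M[s,t]\,x_s\bar x_t\,q_i^{s-t},\qquad0\le i<2n .
\end{equation}
The entries of $M$ are those of $P$ multiplied by roots of unity. The same formula holds on the primed side, with a matrix $M'$. For $z\in\C^n$ put $z^\sharp[s]=\overline{z[n-1-s]}$. The next proposition is proved in Appendix~\ref{app.rigid}.

\begin{proposition}\label{prop.rigid}
For each stage $j$ of the chain, either $z'_j=Tz_j+t$ (direct type) or $z'_j=Tz_j^\sharp+t$ (reflected type). Here $T$ is an invertible diagonal matrix, and $T,t$ are analytic functions of the variables of earlier stages. The moduli of the entries of $T$ are constant, and $M'$ has no zero entry with both indices in $[0,n)$.
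\end{proposition}

\begin{lemma}\label{lem.pixel}
There are constants $g[p]\ne0$ such that $x'[p]=g[p]x[p]+\mathrm{const}$ for every pixel $p$ in the blocks of the chain.
\end{lemma}

\begin{proof}
For a stage $j$ put $\bq^s=(q_i^s)_{0\le i<2n}$, and let $V$ be the span of $\bq^0,\dots,\bq^{n-1}$. The exponents in $[-\lambda,n-1+\lambda]$ are distinct modulo $N$, because $N\ge2W^d$. By Vandermonde, any $2n$ of the corresponding vectors $\bq^s$ are independent. In particular any $n+2$ are.

Differentiate $f'_j=f_j$ with respect to $\bar x_0$ in the direct case, and with respect to $x_{n-1}$ in the reflected case. With $\kappa=\overline{T[0,0]}$ we obtain $\mathbf L=\kappa\mathbf R$, where
\[
\mathbf R=\sum_sM'[s,0]x'_s\bq^s,\qquad
\mathbf L=\begin{cases}\sum_sM[s,0]\,x_s\bq^s&\text{(direct)},\\ \sum_sM[n-1,s]\,\bar x_s\bq^{n-1-s}&\text{(reflected)}.\end{cases}
\]

Fix a stage $i$ of the chain and a pixel $p\in B_i$, and vary only $\xi=x[p]$. Exactly one entry $x'[p']$ in $B_i$ moves. It is affine in $\xi$ or in $\bar\xi$, according to the type of $i$. We show by induction on $j>i$ that $x'|_{B_j}$ is constant.

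Suppose first that $p,p'\in F_j$, as is the case when $j$ is the successor of $i$. Identify $p,p'$ with their labels, which are negative. Put $\hat p=p$ if $j$ is direct, and $\hat p=n-1-p$ if $j$ is reflected. By the inductive hypothesis,
\[
\mathbf L=a\,\xi_j\bq^{\hat p}+\mathbf L_0,\qquad\mathbf R\equiv a'\xi_i\bq^{p'}+\mathbf R_0\pmod V .
\]
Here $a\ne0$, the vectors $\mathbf L_0,\mathbf R_0$ are constant, and each of $\xi_i,\xi_j$ is $\xi$ or $\bar\xi$ according to the type of the stage. Since $\lambda\ge2$ and $x$ is generic, $\mathbf L_0$ and $\bq^{\hat p}$ are independent modulo $V$.

The line spanned by $\mathbf L$ in $\C^{2n}/V$ is therefore a non-constant holomorphic function of $\xi_j$. It equals the line spanned by $\mathbf R$, which is holomorphic in $\xi_i$. Hence $\xi_i=\xi_j$. Then $\kappa$ is holomorphic in $\xi_j$ and has constant modulus, so it is constant. Taking increments in $\mathbf L=\kappa\mathbf R$ gives
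\[
(a\bq^{\hat p}-\kappa a'\bq^{p'})\,\delta\xi_j=\kappa\sum_{0\le s<n}M'[s,0]\,\delta x'_s\,\bq^s .
\]
At most $n+2$ exponents occur, so $\hat p=p'$ and all $\delta x'_s$ vanish. Since $p'<0$, both stages are direct and $p'=p$.

It remains to treat the stages $j$ with $p=p'\notin F_j$. There the values $f_j$ and the entries of $x'$ on $F_j\setminus B_j$ are constant, so $x'|_{B_j}$ is constant by regularity.

Thus all stages are direct, and no primed block depends on an earlier block of the chain. By Lemma~\ref{lem.prop}(1) it does not depend on a later one either.
\end{proof}

Let $r=\rho'e_l$ be a position of the chain with $\rho'\ge\rho$. Its footprint lies in the blocks of the chain. Comparing the quadratic terms of one of its measurements gives
\[
P[s,t]=g[r+s]\,\overline{g[r+t]}\,P'[s,t],\qquad s,t\in S .
\]
Since $P$ has no zero entries, this determines the vector $(g[r+s])_{s\in S}$ up to a phase. All these vectors, for all such $r$ and all $l$, are therefore unimodular multiples of a single vector $\gamma$.

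The positions $\rho e_l$ and $(\rho+\alpha)e_l$ give $\gamma[s+\alpha e_l]=\chi_l\gamma[s]$, with $\chi_l\in\T$, whenever both indices lie in $S$. If $d=\alpha=1$, we get instead $\gamma[s+2]=\chi'\gamma[s]$ and $\gamma[s+3]=\chi''\gamma[s]$. Then $\gamma[s+1]/\gamma[s]$ is $2$-periodic and equals $\chi''/\chi'$ for $s=0,1$, so the same conclusion holds.

Hence $\gamma$ extends to an element of $\tG$ that maps $P$ to $P'$. After applying its inverse to the primed triple we have $P'=P$. By Proposition~\ref{prop.known} the two triples are equivalent. This contradiction proves part (1).

\subsubsection{$D$ measurements do not suffice}\label{sec.lower}
We return to the periodic model. Let $\Phi$ be any tuple of at most $D$ measurements. If its generic rank is below $D$, its generic fibers have larger dimension than $G$, and we are done. So assume that $\Phi$ has $D$ entries and generic rank $D$.

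Let $\mathbf Y_x:\C^S\to\C^D$ send $w$ to the corresponding samples \eqref{eq.stft}. If $\mathbf Y_x$ has a kernel, adding a large kernel vector to $w_1$ changes $P$ but not the data. The new pair is inequivalent, because a generic $x$ has trivial stabilizer in $G$. So we may assume that $\mathbf Y_x$ is generically injective.

Let $\mathcal O$ be the set of pairs for which $x$ has no zero entry, $\mathbf Y_x$ is injective and $\operatorname{rank}P=k$. On $\mathcal O$ define
\[
\epsilon(x,P)=\big(\mathbf Y_x(\operatorname{range}P),\ \mathbf Y_xP\mathbf Y_x^*\big).
\]
The first components form a constructible subset of the complex Grassmannian of $k$-planes in $\C^D$, with irreducible closure $\Gamma$. The group $G$ acts on them through a finite group of diagonal unitary matrices. Choose a smooth, invariant, non-empty Zariski open set $\Gamma^\circ\subset\Gamma$ inside this constructible set. Put
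\[
\mathcal E=\{(\Pi,H):\Pi\in\Gamma,\ H\succeq0,\ \operatorname{range}H\subset\Pi\},\qquad\Psi(\Pi,H)=\operatorname{diag}H\in\R^D .
\]
The map $\Psi$ is proper, and $\Phi=\Psi\circ\epsilon$.

Let $\mathcal E^\circ$ be the open subset where $\Pi\in\Gamma^\circ$ and $\operatorname{rank}H=k$. It lies in $\epsilon(\mathcal O)$ and contains the image of a generic pair. It is the bundle of positive definite forms associated with a complex vector bundle over a complex manifold. Hence it is an oriented manifold, and $G$ preserves its orientation. Its dimension is $D$, since $\Phi$ has rank $D$ and $\epsilon$ is constant on the orbits of the identity component of $G$.

The closed set $\Sigma=\Psi(\mathcal E\setminus\mathcal E^\circ)$ has dimension at most $D-2$. Indeed, the part of $\mathcal E$ over $\Gamma\setminus\Gamma^\circ$ has real codimension at least $2$. The rest of $\Sigma$ consists of the data of pairs with $\operatorname{rank}P<k$ and no zero in $x$. Counting parameters modulo $G$, its dimension is at most $D-(2W^d-2k+1)\le D-3$.

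Thus $\R^D\setminus\Sigma$ is connected, and over it $\Psi$ is a proper map of oriented manifolds. Its degree is zero, because $\Psi$ omits the negative orthant. The data of a generic pair form a regular value outside $\Sigma$. If that pair were determined up to $G$, the fiber of $\Psi$ over its data would be a single $G$-orbit. All its points would have the same sign, and the degree would not be zero. This proves part (2). \qed

\section{Further questions}
Three restrictions remain. First, the overlap condition $W>2\alpha$ is used at several points of the proof, and we do not know the exact count in general for $\alpha<W\le2\alpha$. Second, the condition $N\ge2W^d$ arises because the frequencies of each stage lie on a line. For $d\ge2$ it would be useful to replace it by a bound linear in $W$. Third, for $k=W^d$ the set $\Sigma$ may be a hypersurface. In that case our arguments show only that the blind count is $D$ or $D+1$.

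\appendix

\section{Proof of Proposition~\ref{prop.generic}}\label{app.generic}

Let $P_0$ be the rectangular window, with $w_1=(1,\dots,1)$ and all other modes zero. At $P_0$ we have $f_{j,i}=|Y_i|^2$, where
\begin{equation}\label{eq.Yi}
Y_i=\sum_{p\in F_j}x[p]\,\zeta^{m_j\cdot p}\,q_i^{\varphi_j(p)},\qquad q_i=\zeta^i .
\end{equation}
Write $n=n_j$ and $\nu=\nu_j$. By Vandermonde, any $n$ of the $Y_i$ are independent on $\C^{B_j}$. If $j\ne0$, then $Y_0,\dots,Y_\nu$ are independent on the column of stage $j$.

In particular, the check functions are built from Schur complements of matrices that are positive definite at $P_0$. So they are rational in the real coordinates of $(x,w_1,\dots,w_k,\tau)$, with no pole at $P_0$. Each condition below is Zariski open, and it suffices to verify it at one point with $P=P_0$ and $\tau=(1,\dots,1)$.

\subsection*{Choice of the offsets}
Say that $h$ \emph{sees} a pixel $p$ if $h(\delta_p)>0$, where $\delta_p$ is the unit vector at $p$. We claim that $h_j$ sees a pixel of $B_j$ for each $j\ne\bJ$, whatever the offsets are.

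If $i=j+e_l$, then $p=o_i-e_l$ lies in $B_j\cap F_i$, and $-n_i\le\varphi_i(p)<0$. The $n_i+1$ numbers $\zeta^{\varphi_i(p')}$, $p'\in B_i\cup\{p\}$, are distinct, and $\nu_i\ge n_i+1$. So no non-zero signal supported on $B_i\cup\{p\}$ annihilates $f_i$. Hence $E_ih$ sees $p$ for every $h\ge0$ that occurs.

If a stage $i'$ is not above $j$, then $p\notin F_{i'}$ modulo $N$. In that case $E_{i'}h$ sees $p$ whenever $h$ does, because $\sum_af_{i',a}$ is positive definite on $\C^{B_{i'}}$. These two facts prove the claim in cases (C2) and (C3). In case (C4), let $i$ be the first stage of the list with $i>j$. Then $i=j+e_l$ for some $l$. All stages between $j$ and $i$ follow rule (C4) and are not above $j$, so the claim follows again.

Take $m_0=m_\bJ=0$. Going backwards through the list, we choose the other $m_j$ so that for every $j\ne0$
\begin{equation}\label{eq.star}
\partial h_j/\partial\overline{x[p]}\notin\operatorname{span}(Y_0,\dots,Y_{\nu-1})\quad\text{for some }p\in B_j .
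\end{equation}
For $j=\bJ$ this holds because $h_\bJ=|Y_\nu|^2$. Otherwise let $h_j$ see $p\in B_j$, and let $u$ be the coefficient vector of the linear form $\partial h_j/\partial\overline{x[p]}$. It does not depend on $m_j$, and $u[p]\ne0$.

Suppose that \eqref{eq.star} fails for every offset. Then $u$ is supported on $F_j$, and for every $m$ the function $p'\mapsto u[p']\zeta^{-m\cdot p'}$ on $F_j$ is a polynomial of degree below $\nu$ in $\zeta^{\varphi_j(p')}$. By Fourier inversion, so is $\delta_p$. But $\delta_p$ vanishes at the other pixels of the column, which give at least $\nu$ distinct roots. This is a contradiction.

\subsection*{Invertibility of $\partial f_j/\partial z_j$, and part (1)}
Let $x_0$ be generic in the common kernel of $Y_0,\dots,Y_{\nu-1}$. All differentials below are taken with respect to $z_j$. By \eqref{eq.star}, the covector $\Lambda=dh_j(x_0)$ is not zero. Put $L_i=dY_i(x_0)$, and let $\Pi_i$ be the real span of $\operatorname{Re}L_i$ and $\operatorname{Im}L_i$. We claim that the $\Pi_i$ span the cotangent space, and that
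\begin{equation}\label{eq.rado}
\dim\sum_{i\in I}\Pi_i>|I|\qquad\text{whenever }0<|I|<\nu .
\end{equation}
The pixels of $B_j$ alone give dimension $2\min(|I|,n)$. This settles the claim unless $j$ is closing.

For a closing stage we must also show that, on any $2n$ indices $i$, the derivatives in $\tau_l$ are not a combination of those in the pixels of $B_j$. This is an open condition on $x_0$, so one example suffices. The map $\varphi_j$ labels $F_j$ by an interval of length $W^d>\nu$. It starts at some $-\lambda\le-2$ and contains $n$. The pixels multiplied by $\tau_l$ are those with labels at least $n$.

Put $t=\max(n,\nu-\lambda)\le2n-1$. Choose $x_0$ so that \eqref{eq.Yi} is the value at $q_i$ of
\[
q^{t-\nu}\prod_{a<\nu}(q-q_a).
\]
The terms of degree at least $n$, plus any polynomial of degree below $n$, form a polynomial of degree exactly $t$. It cannot vanish at $2n$ points. This proves the claim.

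Rado's theorem \cite{Rado} states that if $\dim\sum_{i\in I}\Pi_i\ge|I|$ for all $I$, then one can choose independent vectors, one from each $\Pi_i$. So for generic $\eta\in\C^\nu$, the covectors $\pi_i=2\operatorname{Re}(\bar\eta_iL_i)$ form a basis. Write
\[
\Lambda+\sum_i\mu_i(\eta)\pi_i=0,\qquad I=\{i:\mu_i\not\equiv0\}\ne\emptyset .
\]
Differentiating in $\eta_i$ shows that $\Pi_i\subset\operatorname{span}(\pi_a:a\in I)$ for each $i\in I$. By \eqref{eq.rado}, the set $I$ contains all indices.

The determinant of the real quadratic form $\sum_i\mu_i|L_i|^2$ is a non-zero polynomial in $\mu$, since it is positive for $\mu>0$. Multiplying $\eta_i$ by a positive number divides $\mu_i$ by that number and leaves the other coefficients unchanged. So we can choose $\eta$ for which this form is nonsingular.

Choose $x_1$ with $Y_i(x_1)=\eta_i$. At $x_0+\varepsilon x_1$ we have $df_{j,i}=\varepsilon(\pi_i+O(\varepsilon))$ and $dh_j=\Lambda+O(\varepsilon)$. For small $\varepsilon>0$ the matrix $\partial f_j/\partial z_j$ is therefore invertible. Moreover, $\varepsilon h_j+\sum_i\omega_if_{j,i}$ has a critical point there for some $\omega_i=\mu_i+O(\varepsilon)$. Its Hessian tends to $2\sum_i\mu_i|L_i|^2$, so it is invertible. The weights are rational functions of the triple by Cramer's rule, so the condition is Zariski open.

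\subsection*{Part (2)}
Introduce a homogenizing variable $y_0$. The functions become the squared moduli of the $2n+1$ linear forms $y_0$ and $a_i(y)+u_iy_0$, where $a_i$ is the restriction of $Y_i$ to $\C^{B_j}$. Since the $Y_i$ are independent, $(u_i)$ takes every value modulo the range of $(a_i)$. So for generic $x$, any $n+1$ of the linear forms are independent. At a base point, $n+1$ of them or of their conjugates would vanish at a point of $\PP^n$. This is impossible.

\subsection*{Part (3)}
Choose $x$ outside $B_j$ so that $Y_i=a_i(y)+q_i^{-1}+\tau_lq_i^n$. By the Cauchy--Binet formula,
\[
\Delta b=(-1)^n\sum_{|I|=n+1}|V_I|^2\prod_{i\in I}\omega_iq_i ,
\]
where $V_I$ is the Vandermonde determinant of $(q_i)_{i\in I}$. If $|\Delta b|^2$ were a square, its root would have degree at most one in each $\omega_i$. The coefficient of $\omega_0^2\cdots\omega_{n-1}^2$ would then be a square too. That coefficient is $|\sum_{i\ge n}t_iq_i\omega_i|^2$ with all $t_i>0$. It is a quadratic form of rank two, since $q_{n+1}/q_n\notin\R$, so it is not a square. Finally, the squares form a Zariski closed subset of the forms of degree $2n+2$.

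\subsection*{The rank of $f_0$, and part (4)}
Here $n=W^d$. As in \cite{Edi}, we pass to the roots of the intensity function. Label $S$ by $\varphi_0$, and put
\[
X(q)=\sum_sx_sq^s,\qquad X^\sharp(q)=\sum_s\bar x_sq^{n-1-s},
\]
regarded as independent polynomials. At $P_0$ the $2n-1$ forms $f_{0,i}$ span the coefficients of $XX^\sharp$. They have no base points on $\PP^{n-1}\times\PP^{n-1}$, so the same holds for generic $P$. They then define a finite surjection onto $\PP^{2n-2}$, and so have generic rank $2n-1$.

The function $h_0=E_{e_l}0$ sees $p=(W-1)e_l$. It does not see the opposite pixel $(W-1,\dots,W-1)-p$, which lies outside $F_{e_l}$. So at $P_0$ the bilinear form $h_0(X,X^\sharp)$ is not symmetric.

Normalize $X$ and $X^\sharp$ to be monic, and let $\mathcal K$ be the field generated by their $2n-2$ roots. The function field of $\PP^{n-1}\times\PP^{n-1}$ is the fixed field of $\mathfrak S_{n-1}\times\mathfrak S_{n-1}$ in $\mathcal K$. The coefficients of $XX^\sharp$ generate the fixed field of $\mathfrak S_{2n-2}$.

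Any subgroup strictly larger than $\mathfrak S_{n-1}\times\mathfrak S_{n-1}$ contains a permutation exchanging the two sets of roots. Indeed, an element that neither preserves nor exchanges them conjugates some transposition to one that mixes them, and then the subgroup is all of $\mathfrak S_{2n-2}$. An exchange does not fix $h_0$. By Galois theory, $(f_0,h_0)$ defines a birational map onto a hypersurface of $\PP^{2n-1}$.

By \eqref{eq.deg}, in the absence of base points this is equivalent to the condition that no non-zero form of degree $\binom{2n-2}{n-1}-1$ vanishes on the image. That is a rank condition, so it holds for generic $P$. The points $(x,\bar x)$ are Zariski dense. Hence a generic $x|_S$ is determined up to a scalar, and the values of $f_0$ fix the modulus of that scalar. \qed

\section{Proof of Proposition~\ref{prop.local}}\label{app.local}

Fix $P$ of rank $k$ with no zero entries, and treat $x$ and $y=\bar x$ as independent vectors with no zero entries. Write a tangent vector entrywise as $\delta x=\xi x$, $\delta y=\eta y$, $\delta P=\pi P$. The matrix $\delta P$ lies in the tangent space $\mathcal T$ at $P$ of the complex matrices of rank $k$. Put
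\[
\Theta_r[s,t]=\pi[s,t]+\xi[r+s]+\eta[r+t].
\]
Since $N\ge2W-1$, the measurements at position $r$ are stationary if and only if
\begin{equation}\label{eq.lin}
\sum_{s-t=u}P[s,t]\,x[r+s]\,y[r+t]\,\Theta_r[s,t]=0\qquad\text{for all }u\in\Z^d .
\end{equation}

We first show that generically $\pi[s,t]$ is the sum of a function of $s$ and a function of $t$. For $k=1$ this holds for every element of $\mathcal T$, so let $k\ge2$. Consider the $2k$ groups of three core positions
\[
r^-=a\beta e_1,\qquad r=r^-+\alpha e_1,\qquad r^+=r^-+2\alpha e_1\qquad(0\le a<2k).
\]
Different groups involve disjoint sets of pixels. Choose an invertible $k\times k$ submatrix of $P$. Assign its $k$ row indices and $k$ column indices to the $2k$ groups, one to each.

We degenerate the equations by means of bright reference pixels, as in holography. Let $s^*=(W-1,\dots,W-1)$. In each group put $x=y=1$ at the pixels $r^-$ and $r^++s^*$, and $x=\varepsilon\tilde x$, $y=\varepsilon\tilde y$ elsewhere. Each of these two pixels lies in only one of the three footprints.

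At $r^-$, take the equations \eqref{eq.lin} with $u\in\pm S$, rescale them, and let $\varepsilon\to0$. The limit says that row $0$ and column $0$ of $\Theta_{r^-}$ vanish. Likewise, row $s^*$ and column $s^*$ of $\Theta_{r^+}$ vanish. These conditions do not involve $\tilde x,\tilde y$.

At $r$, division by $\varepsilon^2$ leaves \eqref{eq.lin} for $\tilde x,\tilde y$. If the group was assigned row $s$, let $\tilde x\to\delta_{r+s}$ and $\tilde y=(1,\dots,1)$. The limit says that row $s$ of $\Theta_r$ vanishes. Columns are treated symmetrically.

We now solve the limiting system. Since $W>2\alpha$, the footprints at $r^-$ and $r^+$ overlap, and they cover the one at $r$. So the equations at $r^\pm$ determine $(\xi,\eta)$ on the group from $\pi$, up to adding a constant pair $(\theta,-\theta)$. Consequently $\Theta_r$ is the same matrix for all groups.

The entrywise product of $\Theta_r$ and $P$ lies in $\mathcal T$, and it vanishes on the chosen $k$ rows and $k$ columns. These entries are local coordinates on the matrices of rank $k$, so $\Theta_r=0$. Then each $\Theta_{r^\pm}$ is the sum of a function of $s$ and a function of $t$. It vanishes on a row and a column, so it is zero.

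The solutions of the limiting system are thus exactly the vectors with $\Theta=0$ at all $6k$ positions. These vectors solve \eqref{eq.lin} at those positions for every $x,y$. The dimension of a kernel is upper semicontinuous, so there are no other solutions for generic $(x,y)$. The same then holds for generic $x$ with $y=\bar x$.

A real tangent vector in the kernel therefore has $\pi[s,t]=-a_s-\bar a_t$ for some $a\in\C^S$. At any core position $r$, it changes the measurements in the same way as the variation $(\xi[r+s]-a_s)x[r+s]$ of the signal with $P$ fixed. For fixed generic $P$, the measurements at one position have generic rank $2W^d-1$, by Appendix~\ref{app.generic}. Hence
\[
\xi[r+s]=a_s+\iota\theta_r\qquad\text{for some }\theta_r\in\R .
\]
Comparing the positions $r$ and $r+\alpha e_l$ on their overlap gives $a_{s+\alpha e_l}-a_s=\iota(\theta_{r+\alpha e_l}-\theta_r)$. Both sides are therefore independent of $s$ and $r$. So $\xi[p+\alpha e_l]-\xi[p]$ is an imaginary constant on $K$, and $\pi[s,t]=-\xi[s]-\overline{\xi[t]}$. These equations describe the tangent space of the $\tG$-orbit. The reverse inclusion follows from invariance. \qed

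\section{Proof of Proposition~\ref{prop.rigid}}\label{app.rigid}

Vary $z=z_j$ alone, and write $z'_j=\sigma(z)$. By Lemma~\ref{lem.prop}, the quadratic systems $f=(f_j,h_j)$ and $f'=(f'_j,h'_j)$ on $\C^n$ satisfy $f'\circ\sigma=f$. Homogenizing $(1,f)$ and $(1,f')$ gives rational maps $\psi,\psi'$ from $\PP^n\times\PP^n$ to $\PP^{2n+1}$.

By Proposition~\ref{prop.generic}(2), $\psi$ has no base points, so it is a finite map onto a hypersurface $X$. It is also birational. Indeed, the normal vector $\omega$ of $X$ at a generic point $f(z)$ is a rational function of that point. The point $z$ is critical for $\omega\cdot f$, and $A(\omega)$ is invertible by nondegeneracy. So $z$ and $\bar z$ are recovered from $\omega$ by solving linear equations. Hence $\deg X=\binom{2n}n$.

The closure of the image of $\psi'$ is irreducible, has dimension at most $2n$, and contains a Zariski dense subset of $X$. So it equals $X$. By \eqref{eq.deg}, the map $\psi'$ is birational and has no base points either. Both maps are therefore normalizations of $X$, and $\psi=\psi'\circ\phi$ for an automorphism $\phi$ of $\PP^n\times\PP^n$.

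Such an automorphism is a pair of projective linear maps, possibly followed by the exchange of the factors. It preserves $\C^n\times\C^n$, which is the set where the first coordinate of $\psi$, or of $\psi'$, is non-zero. Since $(\sigma(z),\overline{\sigma(z)})=\phi(z,\bar z)$, we get $\sigma(z)=Tz+t$ or $\sigma(z)=Tz^\sharp+t$, with $T$ invertible. The type is locally constant, and $T,t$ are analytic in the earlier variables, because they are read off from $\sigma$ and its derivatives.

It remains to show that $T$ is diagonal. The substitution $z\mapsto z^\sharp$ preserves the shape of the quadratic part of \eqref{eq.flat} and only permutes the entries of $M$. So it suffices to treat the direct type. For $|a|<n$, let $M_a$ be the matrix with
\[
z^*M_az=\sum_{\substack{0\le s,t<n\\ s-t=a}}M[s,t]z_s\bar z_t .
\]
It is supported on the $a$th superdiagonal. The quadratic parts of $f'_{j,i}(Tz+t)$ and $f_{j,i}(z)$ agree at $2n$ distinct points $q_i$. Hence $T^*M'_aT=M_a$ for every $a$.

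The diagonal matrices $M_0$ and $M'_0$ are positive definite. Rescale the coordinates on both sides so that both are the identity. Then $T$ is unitary. For $0\le a<n$, the matrix $M_a^*M_{n-1}M_{n-1}^*M_a$ is a non-zero multiple of the projection onto coordinate $a$. The same expression in the primed matrices is also a multiple of this projection, and $T$ conjugates one expression to the other. So $T$ preserves every coordinate axis.

Finally, in the original coordinates we now have $M[s,t]=T[s,s]\,\overline{T[t,t]}\,M'[s,t]$ for $0\le s,t<n$. This gives the last two assertions. \qed

\end{document}
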